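# Short Proofs of the Nonconstructivity Bounds for Learning Formal Languages from Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Stephan and Zeugmann determined, up to a few bits, how much advice is needed to learn the languages $L_0,\dots,L_n$ of a uniformly recursive or recursively enumerable family from positive data. Their matching lower bounds rest on constructions in stages, one of which uses an induction over sets of learners and the operator recursion theorem.

This paper gives short, self-contained proofs of all their theorems. The languages witnessing the matching lower bounds are defined explicitly and verified by the pigeonhole principle or by a single diagonal equivalence. Two of the upper bounds improve by one bit and thereby become exact.

*Key words:* inductive inference, advice, conservative learning, strong-monotonic learning.

## 1. Introduction

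A problem without an algorithmic solution may acquire one when a few bits are supplied from outside, and the number of these bits measures its difficulty. Bārzdiņš [2] showed that about $\log n$ bits are needed, in the worst case, to decide a recursively enumerable (r.e.) set up to a given $n$. Karp and Lipton [10] brought advice into complexity theory, and Freivalds [4] proposed its length as a measure of nonconstructivity. Freivalds and Zeugmann [5] applied this measure to the inference of recursive functions.

Jain, Stephan and Zeugmann [8, 9] then treated Gold's [7] model of language learning. Besides a text, the learner reads a *help-word*, which may depend on $n$ but has to serve all of $L_0,\dots,L_n$. Their main result is a set of matching bounds on the length of this word. We prove it in the following form.

| Family | Learning type | Suffices | Does not suffice | Theorems |
|---|---|---|---|---|
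| uniformly recursive | in the limit | arbitrarily slow recursive growth | | 3.1 |
| uniformly recursive | conservative | $\log n-1$ | $\log n-2$ | 3.2, 3.3 |
| uniformly recursive | strong-monotonic | $2\log n$ | $2\log n-4$ | 3.4, 3.5 |
| r.e. | in the limit | $\log n-1$ | $\log n-2$ | 3.7, 3.8 |
| r.e. | conservative or strong-monotonic | | any limiting recursive function | 3.10 |

In [9] both entries $\log n-1$ read $\log n$. We know of no earlier proofs other than those in [8, 9].

The main simplification is in the lower bounds. Each of $m$ learners can point at only one of $m+1$ indices. We spoil every index that is pointed at, and an untouched index supplies the target language. If a learner points with its *first* relevant guess, this gives the bound for conservative learning (cf. Theorem 3.3). If it points with its *final* guess, this gives the bound for r.e. families (cf. Theorem 3.8). For strong-monotonic learning we make an inclusion false exactly when a learner asserts it (cf. Theorem 3.5). No text is built in stages, and no recursion theorem is used. For the two improved upper bounds, the help-word just names the index that takes longest to separate from its predecessors.

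Several ingredients are borrowed. From [9] we keep the division of the indices into blocks and the idea of spending one pair of languages on each help-word in Theorem 3.5. Our proofs of Theorems 3.1, 3.4 and 3.6 streamline those given there. Identification by enumeration is due to Gold [7], and the overgeneralization argument goes back to Gold [7] and Angluin [1]. Naming the slowest computation instead of counting the halting ones is a folklore variant of Bārzdiņš's argument. The link between strong-monotonic learning and the inclusion problem is known from Zeugmann, Lange and Kapur [12].

## 2. Preliminaries

We identify strings with the numbers in $\mathbb N=\{0,1,\dots\}$, so languages are subsets of $\mathbb N$. Angle brackets denote recursive bijective codings of pairs and triples. We put $A{\restriction}r=\{x\in A\mid x<r\}$. As in [9], $\log n$ is the number of binary digits of $n$, that is, $\lfloor\log_2 n\rfloor+1$, with $\log 0=1$.

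A family $\mathcal H=(L_j)_{j\in\mathbb N}$ is *uniformly recursive* if the relation $x\in L_j$ is decidable, and *r.e.* if this relation is r.e. A class of non-empty languages is *indexable* if it is the range of a uniformly recursive family. An *indexed hypothesis space* for a class is a uniformly recursive family containing all its members.

A *text* for $L$ is a function $t\colon\mathbb N\to\mathbb N\cup\{\#\}$ whose numerical values are exactly the elements of $L$. We write $t[s]=(t(0),\dots,t(s))$. Finite sequences are always non-empty, and $\operatorname{content}(\sigma)$ is the set of numbers occurring in $\sigma$. We call $\sigma$ a sequence *over* $L$ if $\operatorname{content}(\sigma)\subseteq L$. Such a sequence extends to a text for $L$. A *learner* is a partial recursive function from finite sequences to indices.

**Definition 2.1** (cf. [1, 7, 9])**.** A learner $M$ *learns $L$ in the limit* with respect to $\mathcal H$ if, on every text $t$ for $L$, the guesses $j_s=M(t[s])$ are all defined and converge to some $j$ with $L_j=L$. It learns $L$

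- *conservatively* if, moreover, $s<s'$ and $j_s\ne j_{s'}$ imply $\operatorname{content}(t[s'])\not\subseteq L_{j_s}$;
- *strong-monotonically* if, moreover, $s<s'$ implies $L_{j_s}\subseteq L_{j_{s'}}$.

Under either restriction, a learner that guesses a proper superset of $L$ on a text for $L$ can never reach $L$ afterwards. Hence:

$(*)$ *A conservative or strong-monotonic learner for $L$ never outputs an index of a proper superset of $L$ on a sequence over $L$.*

An *inductive inference machine* (IIM) $M$ takes a binary help-word $w$ as a second input. We write $M^w$ for the learner $M(\cdot,w)$.

**Definition 2.2** ([9])**.** An IIM $M$ learns a class $\mathcal C$ with *nonconstructivity $d(n)$* with respect to $\mathcal H$ if for every $n$ there is a word $w$ with $|w|\le d(n)$ such that $M^w$ learns every member of $\mathcal C\cap\{L_0,\dots,L_n\}$, in the sense under consideration.

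Our upper bounds learn all of $L_0,\dots,L_n$ with respect to $\mathcal H$. So they hold for every class with hypothesis space $\mathcal H$, and we simply speak of learning $\mathcal H$. In our lower bounds $\mathcal C$ is the class of non-empty members of $\mathcal H$, which is indexable in Theorems 3.3 and 3.5. We say that $d(n)$ *does not suffice* if every IIM violates Definition 2.2 for infinitely many $n$.

For the upper bounds, call an index $k$ *minimal* if $L_j\neq L_k$ for all $j<k$. For such $k$ let
$$\rho(k)=\min\{r>k\mid L_j{\restriction}r\ne L_k{\restriction}r\text{ for all }j<k\}.$$
The *$r$-order* arranges the indices $j$ by increasing $|L_j{\restriction}r|$, with ties going to the smaller index.

**Lemma 2.3.** *Let $e$ be minimal and $r\ge\rho(e)$. Then $e$ is the least $j$ with $L_j{\restriction}r=L_e{\restriction}r$. It is also the first $j$ in the $r$-order with $L_j\supseteq L_e$.*

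*Proof.* The first claim follows from the definition of $\rho$. If $L_j\supseteq L_e$, then $L_j{\restriction}r$ either has more elements than $L_e{\restriction}r$ or equals it. In the latter case $j\ge e$. □

For a non-empty word $w$ let $k(w)$ be the number with binary expansion $1w$. For the empty word let $k(w)$ be a fixed index maximizing $\rho$ among the minimal indices in $\{0,1\}$. The function $w\mapsto k(w)$ is recursive.

**Lemma 2.4.** *For every $n$ there is a word $w$ with $|w|\le\log n-1$ such that $k(w)$ is minimal and $\rho(k(w))\ge\rho(e)$ for all minimal $e\le n$.*

*Proof.* Let $k$ maximize $\rho$ among the minimal indices up to $n$. If $k\ge2$, delete the leading binary digit of $k$. Otherwise take the empty word. □

For the lower bounds, let $M_0,M_1,\dots$ be an effective list in which every IIM occurs infinitely often. It is then enough to defeat each $M_i$, $i\ge1$, at some $n\ge i$. The *run* of a learner on a recursive text $t$ computes its guesses on $t[0],t[1],\dots$ one after the other, and may get stuck. We put
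$$U_i=\{\langle i,x\rangle\mid x\in\mathbb N\},\qquad t_i(x)=\langle i,x\rangle,\qquad B_i=\{2^i,\dots,2^{i+1}-1\}.$$
For $n=\max B_i$, the words of length at most $\log n-2$ are those with $|w|<i$. There are $2^i-1$ of them, one fewer than there are indices in $B_i$.

## 3. Results

In every proof of an upper bound, $e\le n$ is the minimal index of the target language and $t$ is a text for $L_e$.

### 3.1. Bounds for Indexable Classes

We begin with unrestricted learning. For a strictly increasing recursive function $d$ let $d_{inv}(n)=\min\{y\mid d(y)\ge n\}$.

**Theorem 3.1** ([9, Theorem 3.1])**.** *For every such $d$, every uniformly recursive family can be learned in the limit with nonconstructivity $\log d_{inv}(n)$.*

*Proof.* The help-word is $d_{inv}(n)$ in binary, and the learner computes $u=d(d_{inv}(n))\ge n$. Among the $j\le u$ with $\operatorname{content}(t[s])\subseteq L_j$ it outputs the first in the $s$-order. For large $s$ the candidates are exactly the $j\le u$ with $L_j\supseteq L_e$, and $s\ge\rho(e)$. By Lemma 2.3 the output is then $e$. □

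This learner becomes conservative once its order is fixed in advance.

**Theorem 3.2** (cf. [9, Theorem 3.2])**.** *Every uniformly recursive family can be learned conservatively with nonconstructivity $\log n-1$.*

*Proof.* Take $w$ from Lemma 2.4. The learner finds $r=\rho(k(w))$ by search, and $e<\rho(e)\le r$. Among the $j<r$ with $\operatorname{content}(t[s])\subseteq L_j$ it outputs the first in the $r$-order. The set of candidates only shrinks, so a guess is abandoned only when the data contradict it. Eventually the candidates are the $j<r$ with $L_j\supseteq L_e$, and the output is $e$ by Lemma 2.3. □

No further bit can be saved.

**Theorem 3.3** ([9, Theorem 3.3])**.** *There is a uniformly recursive family for which $\log n-2$ does not suffice for conservative learning.*

*Proof.* For $|w|<i$, run $M_i^w$ on the constant text $\langle i,0\rangle,\langle i,0\rangle,\dots$. We say that $w$ *marks* the first guess of this run that lies in $B_i$, if there is one. Let $L_0=\mathbb N$, and for $j\in B_i$ let
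$$L_j=\{\langle i,0\rangle\}\cup\{\langle i,s\rangle\mid\text{some $w$ with $|w|<i$ marks $j$ within $s$ steps}\}.$$
This family is uniformly recursive. Since $B_i$ has more indices than there are words, one of them is never marked. So $L=\{\langle i,0\rangle\}$ has an index in $B_i$, and it has none elsewhere.

If $|w|<i$ and $M_i^w$ learns $L$, then $w$ must therefore mark some $j$. But then $L_j$ is a proper superset of $L$, and by $(*)$ the learner is not conservative. Thus $M_i$ fails at $n=\max B_i$. □

A strong-monotonic learner needs a harmless initial guess. For this reason [9] requires $L_0=\emptyset$ for this learning type throughout its treatment of indexable classes, and so do we.

**Theorem 3.4** ([9, Theorem 3.4])**.** *Every uniformly recursive family with $L_0=\emptyset$ can be learned strong-monotonically with nonconstructivity $2\log n$.*

*Proof.* Let $q=\log n$, and let $p<2^{2q}$ be the number of pairs $(j,k)$ with $j,k<2^q$ and $L_j\not\subseteq L_k$. The help-word is $p$, written with exactly $2q$ bits. The learner searches for an $r$ such that $p$ pairs of indices below $2^q$ satisfy $L_j{\restriction}r\not\subseteq L_k{\restriction}r$. Then
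$$L_j{\restriction}r\subseteq L_k{\restriction}r\iff L_j\subseteq L_k\qquad(j,k<2^q).\tag{1}$$
On $t[s]$ it outputs the least $j<2^q$ with $L_j{\restriction}r=\operatorname{content}(t[s]){\restriction}r$. If there is none, it repeats its previous guess, initially $0$. The sets $\operatorname{content}(t[s]){\restriction}r$ increase and eventually equal $L_e{\restriction}r$. By (1), the guessed languages increase and the guesses converge to $e$. □

Conversely, a strong-monotonic learner for $L_k$ that outputs $j$ on a sequence over $L_k$ asserts that $L_j\subseteq L_k$. We diagonalize against these assertions.

**Theorem 3.5** (cf. [9, Theorem 3.5])**.** *There is a uniformly recursive family with $L_0=\emptyset$ for which $2\log n-4$ does not suffice for strong-monotonic learning.*

*Proof.* Let $i\ge1$ and $n=\max B_i$. There are $2^{2i-1}-1$ words $w$ of length at most $2\log n-4=2i-2$. There are $2^{i-1}\cdot2^i$ pairs $(j,k)$ with $j\in B_i$ even and $k\le n$ odd. So we can effectively assign to each of these learners $M_i^w$ a pair of its own.

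Let $L_0=\emptyset$, and for odd $k$ let
$$L_k=\{\langle x,y,z\rangle\mid y\ne k\}.$$
Call $(j,k)$ *marked* if it has a learner assigned to it and this learner outputs $j$ on some sequence over $L_k$. The set of marked pairs is r.e. For even $j>0$ let
$$L_j=\{\langle j,0,0\rangle\}\cup\{\langle j,k,s\rangle\mid (j,k)\text{ is enumerated as marked within $s$ steps}\}.$$
The family is uniformly recursive, and the first coordinates show that an even $j$ is the only index of $L_j$. For even $j>0$ and odd $k$ we have
$$L_j\subseteq L_k\iff(j,k)\text{ is not marked}.\tag{2}$$

Suppose that the learner assigned to $(j,k)$ learns both $L_j$ and $L_k$ strong-monotonically. It outputs $j$ on some sequence over $L_j$, so if $L_j\subseteq L_k$, the pair is marked. Conversely, if the pair is marked, strong monotonicity on $L_k$ gives $L_j\subseteq L_k$. This contradicts (2), so $M_i$ fails at $n$. □

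The obstacle disappears when inclusion is decidable, as it is for regular languages given by finite automata.

**Theorem 3.6** (cf. [9, Theorem 3.6])**.** *Let $d$ be strictly increasing and recursive. Every uniformly recursive family with $L_0=\emptyset$ and a decidable inclusion problem can be learned strong-monotonically with nonconstructivity $\log d_{inv}(n)$.*

*Proof.* Obtain $u\ge n$ as in Theorem 3.1. For $q=\log u$ compute $p$, and proceed as in Theorem 3.4. □

### 3.2. Bounds for Recursively Enumerable Classes

For an r.e. family, $\rho$ can still be computed in the limit. This is all that an unrestricted learner needs.

**Theorem 3.7** (cf. [9, Theorem 3.7])**.** *Every r.e. family can be learned in the limit with nonconstructivity $\log n-1$.*

*Proof.* Take $w$ from Lemma 2.4, and let $k=k(w)$ and $r=\rho(k)$. Let $L_{j,s}$ be the part of $L_j$ enumerated within $s$ steps. On $t[s]$ the learner finds the least $r_s\in\{k+1,\dots,s\}$ such that $L_{j,s}{\restriction}r_s\ne L_{k,s}{\restriction}r_s$ for all $j<k$. It outputs the least $j<r_s$ with $L_{j,s}{\restriction}r_s=\operatorname{content}(t[s]){\restriction}r_s$. If either search fails, it outputs $0$.

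For all sufficiently large $s\ge r$ we have $L_{j,s}{\restriction}r=L_j{\restriction}r$ for every $j<r$, and $\operatorname{content}(t[s]){\restriction}r=L_e{\restriction}r$. Then $r_s=r$, and the output is $e$ by Lemma 2.3. □

For the lower bound we repeat the proof of Theorem 3.3 with final guesses in place of first ones.

**Theorem 3.8** ([9, Theorem 3.9])**.** *There is an r.e. family for which $\log n-2$ does not suffice for learning in the limit.*

*Proof.* Let $g_{i,w}(s)$ be the latest guess produced within $s$ steps of the run of $M_i^w$ on $t_i$, or $0$ if there is none. Let $L_0=\mathbb N$, and for $j\in B_i$ let
$$L_j=\{\langle i,x\rangle\mid\text{for every $w$ with $|w|<i$ there is an $s\ge x$ with }g_{i,w}(s)\ne j\}.$$
The universal quantifier has finite range, so the family is r.e. If some $g_{i,w}$ with $|w|<i$ converges to $j$, then $L_j$ is finite. Otherwise $L_j=U_i$. These $2^i-1$ functions have at most $2^i-1$ limits. So $U_i$ has an index in $B_i$, and it has none elsewhere.

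If $|w|<i$ and $M_i^w$ learns $U_i$, then $g_{i,w}$ converges to some $j\in B_i$ with $L_j=U_i$. But this convergence makes $L_j$ finite, a contradiction. Thus $M_i$ fails at $n=\max B_i$. □

In [9] the last two theorems are stated with indices starting at $1$. This makes no difference: apply Theorem 3.7 to the shifted family, and omit $L_0$ in Theorem 3.8.

The proof in [9] passes through a proposition of independent interest, in which guesses may refer to a Gödel numbering. None of our theorems needs it, but it too has a direct proof. We use the stabilizing sequences of Blum and Blum [3] and Fulk [6]. The case $m=1$ is essentially the impossibility of synthesizing a learner from two grammars, due to Osherson, Stob and Weinstein [11].

**Proposition 3.9** ([9, Proposition 3.8])**.** *From $m$ learners one can effectively find r.e. indices of sets $A_0,\dots,A_m$ such that none of the learners learns all these sets in the limit, whatever the hypothesis space.*

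*Proof.* Call $\sigma$ *stable* for a learner $M$ if it has no extension $\tau$ such that $M(\sigma)$ and $M(\tau)$ are defined and different. Say that $\sigma$ is *below $x$* if its length and all numbers in it are less than $x$. Let $c(x)$ count the given learners that have a stable sequence below $x$, and put
$$A_a=\{x\mid c(x)\le a\}\qquad(a\le m).$$
Instability is r.e., and only finitely many sequences are below $x$. Hence the $A_a$ are r.e., uniformly in $a$ and the learners.

Suppose that one of the learners, $M$, learns $A_m=\mathbb N$. Then $M$ is total. It has a stable sequence, for otherwise we could alternately force a change of guess and append the next number, obtaining a text for $\mathbb N$ on which $M$ does not converge. So the non-decreasing function $c$ has a maximum $b\ge1$, first attained at some $x_0$. Then $A_{b-1}=\{x\mid x<x_0\}$, and each given learner that has a stable sequence has one below $x_0$. Thus $M$ has a stable sequence over $A_{b-1}$. On texts extending it, $M$ converges to the same index for $A_{b-1}$ as for $\mathbb N$, so it does not learn $A_{b-1}$. □

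Finally, under either restriction, two r.e. languages can defeat any finite number of help-words at once.

**Theorem 3.10** ([9, Theorem 3.11 and Corollary 3.12])**.** *Let $h(n)=\lim_s\tilde h(n,s)$ for all $n$, where $\tilde h$ is recursive. There is an r.e. family for which $h(n)$ does not suffice for conservative learning, nor for strong-monotonic learning.*

*Proof.* The sets $V_i=\{w\mid |w|\le\tilde h(2i+1,s)\text{ for some }s\}$ are uniformly r.e. Each $V_i$ is finite and contains all words of length at most $h(2i+1)$. Let $\sigma_{i,w}$ be the first segment on which the run of $M_i^w$ on $t_i$ outputs $2i+1$, if there is one. Define an r.e. family by
$$L_{2i+1}=U_i,\qquad L_{2i}=\{\langle i,0\rangle\}\cup\bigcup\{\operatorname{content}(\sigma_{i,w})\mid w\in V_i,\ \sigma_{i,w}\text{ exists}\}.$$
Each $L_{2i}$ is a finite subset of $U_i$, and $2i+1$ is the only index of $U_i$. If $w\in V_i$ and $M_i^w$ learns $U_i$, then $\sigma_{i,w}$ exists and is a sequence over $L_{2i}$. By $(*)$, $M_i^w$ learns $L_{2i}$ neither conservatively nor strong-monotonically. Thus $M_i$ fails at $n=2i+1$. □

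## 4. Conclusions

All theorems of [9] follow from explicit definitions and finite counting. Conservative learning of indexable classes and learning of r.e. classes in the limit both require exactly $\log n-1$ bits in the worst case, and for the same reason: naming one index is enough help, while fewer learners than indices always leave an index untouched. For strong-monotonic learning, pairs of indices take the place of single ones, which explains the factor $2$. The exact additive constant in that case is not determined here.
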